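# Sampling vs Sketching: Sharp Bounds on the Break-Even Sampling Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tune and Veitch stated that flow sampling has a smaller Cramér–Rao bound than a counter sketch of load $\alpha$ once its sampling rate exceeds $e^{-\alpha}$. Working in their Poisson model, we bound the exact break-even rate from both sides. For every flow size distribution it equals an explicit quantity below $e^{-\alpha}$, up to a factor close to one when the maximum flow size $W$ is large enough in a stated sense. Some restriction is needed, since the $e^{-\alpha}$ rule has counterexamples for every finite $W\ge2$ and every load. For truncations of a fixed distribution with $W\to\infty$, we lower the threshold for total variance to $\alpha/(e^{2\alpha}-e^{\alpha})$, the best distribution-free value. If the distribution is nonincreasing, the threshold at sizes far from both $1$ and $W$ falls below $e^{-2\alpha}$, and we find its exact limit for regularly varying tails.**

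## I. Introduction

A router that cannot keep a record of every flow can discard flows or let them share counters. *Flow sampling* (FS) [6] does the former, retaining each flow with probability $p_f$. The *counter sketch* [7] does the latter, hashing an average of $\alpha$ flows to each counter. Both aim to recover the proportion $\theta_k$ of flows with $k$ packets, for $1\le k\le W$.

Tune and Veitch [11] compared the two through the Cramér–Rao lower bound (CRLB). Their main result (Theorems 3 and 4 there) is that FS is at least as good for every $\theta_k$ if $p_f\ge e^{-\alpha}$. Their Theorem 5 gives a sufficient condition for the opposite conclusion, and they observe that these bounds are usually loose for an individual $k$. They later designed an optimized hybrid and proved that overloading a sketch destroys information [12], [13].

In statistics, inverting the sketch is called *decompounding*. Buchmann and Grübel [1] analyzed plug-in estimators, Trabs [10] derived nonparametric information bounds, and Coca [3] gave efficient estimators with explicit variances. Our explicit variance formula is of that known type, and our constant $\kappa$ is a rescaling of a variance factor of van Es, Gugushvili and Spreij [4]. These results concern estimators that do not know $W$. They give no lower bound in the model of [11], where knowing $W$ can help greatly.

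Our goal is to determine the *break-even rate* $r_k$, the value of $p_f$ at which the two CRLBs for $\theta_k$ coincide. The main result, Theorem 4, gives an explicit $\bar r_k<e^{-\alpha}$ such that, for every distribution, load and $W$,

$$
(1-\epsilon_k)\,r_k\le \bar r_k\le r_k,\qquad
\epsilon_k=\frac{D\,\big(\alpha+(1-\theta_k)^{-1}\big)}{(\sqrt{W+1}-\sqrt k)^2},\tag{1}
$$

where $D$ is the mean flow size. When $\epsilon_k$ is small, this replaces two separate sufficient conditions by one that is nearly necessary and sufficient.

The error term cannot be dropped, because Theorems 3 and 4 of [11] are false as stated. For every $W\ge2$ and $\alpha>0$, the rate $r_1$ can be arbitrarily close to $1$. (The full text of [13] was not available to us, and we claim no priority for noticing that the rule can fail.)

The rule can nevertheless be improved for distributions of the kind used in [11]. Fix the load, truncate a fixed positive distribution at $W$, and let $W\to\infty$. We prove the following limiting bounds, where $\Gamma$ is an explicit integral.

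| Criterion | Shape assumption | Break-even rate |
|---|---|---|
| Total variance | none | $\le\alpha/(e^{2\alpha}-e^\alpha)$, best possible |
| All sizes at once | nonincreasing | $<e^{-\alpha}$ |
| Size $k$, with $k,\,W-k\to\infty$ | nonincreasing | $\le1/\Gamma<e^{-2\alpha}$ |
| Size $k$, with $k,\,W-k\to\infty$ | also regularly varying | $=1/\Gamma$ |

Section II derives an exact variational formula for the CRLB of the sketch and bounds it from both sides. Section III compares the methods, first without constraints and then at equal memory. Section IV concludes, and the Appendix contains one longer proof.

## II. Information Analysis

### A. Traffic Model and Fisher Information

We use the model of [11] throughout. Let $W\ge2$ and $[W]=\{1,\dots,W\}$. Let $\boldsymbol\theta$ be a probability vector on $[W]$ with positive entries and mean $D=\sum_k k\theta_k$. Unit vectors are written $\mathbf e_k$, and matrix inequalities are in the positive semidefinite sense.

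Given a positive definite Fisher matrix $\mathbf J$, the CRLB under the constraint $\mathbf 1^{\rm T}\boldsymbol\theta=1$ is [5]

$$
\boldsymbol{\mathcal I}^+=\mathbf J^{-1}-\mathbf J^{-1}\mathbf 1(\mathbf 1^{\rm T}\mathbf J^{-1}\mathbf 1)^{-1}\mathbf 1^{\rm T}\mathbf J^{-1}.
$$

A Lagrange multiplier gives the equivalent form

$$
\mathbf v^{\rm T}\boldsymbol{\mathcal I}^+\mathbf v=\max_{\mathbf 1^{\rm T}\mathbf h=0}\big(2\mathbf v^{\rm T}\mathbf h-\mathbf h^{\rm T}\mathbf J\mathbf h\big).\tag{2}
$$

### B. Flow Sampling

For FS the per-flow bound is $(\boldsymbol{\mathcal I}^+_{\rm FS})_{kk}=\theta_k(1-\theta_k)/p_f$ [11, eq. (7)].

### C. Counter Sketch

**The Likelihood.** Counters are modeled as independent copies of $C=\sum_{j=1}^W jX_j$. The $X_j$ are independent Poisson variables with means $\lambda_j=\alpha\theta_j$, and we write $X=(X_1,\dots,X_W)$. Define $c_j=\Pr(C=j)$ and $b_j$ through

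$$
\sum_{j\ge0}c_js^j=e^{-\alpha+\sum_k\lambda_ks^k},\qquad
b(s)=\sum_{j\ge0}b_js^j=e^{-\sum_k\lambda_ks^k},
$$

with both sequences zero at negative indices. Note that $b_0=1$ and $|b_j|\le e^\alpha c_j$.

The Poisson identity $\mathbb E[X_jG(X)]=\lambda_j\mathbb E\,G(X+\mathbf e_j)$ gives Panjer's recursion [9],

$$
jc_j=\sum_{i=1}^W i\lambda_ic_{j-i}.\tag{3}
$$

One counter has Fisher matrix $\mathbf J_{il}=\alpha^2\sum_jc_{j-i}c_{j-l}/c_j$, and the per-flow CRLB is $\boldsymbol{\mathcal I}^+_{\rm Sk}=\alpha\boldsymbol{\mathcal I}^+$. We write $V_k=(\boldsymbol{\mathcal I}^+_{\rm Sk})_{kk}$.

Equation (12) of [11] inverts $\mathbf J$ factor by factor, which is not valid because the outer factors are not square. We will avoid inverting $\mathbf J$.

**A Variational Formula.** A *pattern* is a vector $x$ of $W$ nonnegative integers, listing the number of flows of each size in a counter. Put

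$$
|x|=\sum_jjx_j,\qquad w(x)=\prod_j\frac{\lambda_j^{x_j}}{x_j!}=e^\alpha\Pr(X=x).
$$

Let $\Delta_jG(x)=G(x+\mathbf e_j)-G(x)$ and $\Delta^x=\prod_j\Delta_j^{x_j}$. We use Parseval's identity for Charlier polynomials, which is the finite-dimensional case of [8, Theorem 1.1]. It states that if $\mathbb E\,G(X)^2<\infty$, then

$$
\mathbb E\,G(X)^2=\sum_xw(x)\big(\mathbb E\,\Delta^xG(X)\big)^2.\tag{4}
$$

Define $Z_i(x)$, and $g_u(x)$ for a sequence $u=(u_i)_{i\ge0}$, by

$$
\prod_j(1-s^j)^{x_j}=\sum_{i=0}^{|x|}Z_i(x)s^i,\qquad g_u(x)=\sum_iu_iZ_i(x).
$$

Thus $Z_0=1$, and $Z_i(x)=0$ for $i>|x|$.

*Theorem 1:* For every $\mathbf v\in\mathbb R^W$,

$$
\alpha\,\mathbf v^{\rm T}\boldsymbol{\mathcal I}^+_{\rm Sk}\mathbf v
=\min_u\sum_{x\ne0}w(x)g_u(x)^2
=\min_u e^\alpha\,\mathbb E[g_u(X)^2;\,C>0],\tag{5}
$$

where $u$ ranges over sequences of polynomial growth with $u_i=v_i$ for $i\in[W]$.

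*Proof:* Let $S_{\mathbf h}(j)=\sum_ih_ic_{j-i}/c_j$, which grows at most linearly by (3). Rescaling $\mathbf h$ in (2) shows that the left side of (5) equals

$$
\max_{\mathbf 1^{\rm T}\mathbf h=0}\big(2\mathbf v^{\rm T}\mathbf h-\mathbb E\,S_{\mathbf h}(C)^2\big).
$$

Suppose $f$ has polynomial growth and $\mathbb Ef(C+i)=v_i$ for $i\in[W]$. For feasible $\mathbf h$ we have $\mathbb ES_{\mathbf h}(C)=0$ and $\mathbf v^{\rm T}\mathbf h=\operatorname{Cov}(f(C),S_{\mathbf h}(C))$. The maximum is therefore at most $\operatorname{Var}f(C)$.

At the maximizer $\mathbf h^*$, the difference $v_i-\mathbb ES_{\mathbf h^*}(C+i)$ does not depend on $i$. Adding this constant to $S_{\mathbf h^*}$ gives an admissible $f$ that attains equality. Hence the left side of (5) is $\min_f\operatorname{Var}f(C)$.

Now set $u_i=\mathbb Ef(C+i)$ for all $i\ge0$. The generating functions of $(c_j)$ and $(b_j)$ are entire, with product $e^{-\alpha}$. So $f\mapsto u$ is a bijection on sequences of polynomial growth, with inverse $f(i)=e^\alpha\sum_jb_ju_{i+j}$. For $G(x)=f(|x|)$ we have $\mathbb E\Delta^xG(X)=\pm g_u(x)$. Apply (4) and remove the term $x=0$, which is the squared mean. ■

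The entries $u_0$ and $u_i$, $i>W$, are free in (5). The latter represent the benefit of knowing $W$, and they affect only patterns with $|x|>W$.

For $\mathbf v=\mathbf e_k$, the single-flow patterns alone contribute

$$
\sum_j\lambda_j(u_0-v_j)^2\ge\alpha\theta_k(1-\theta_k).\tag{6}
$$

**Bounds on $\boldsymbol{\mathcal I}^+_{\rm Sk}$.** We next control the patterns with $|x|>W$. Assign the monomial $\prod_jx_j^{a_j}$ the *weighted degree* $\sum_jja_j$. Then

$$
Z_k(x)=\sum_{|y|=k}\prod_j(-1)^{y_j}\binom{x_j}{y_j}
$$

is a polynomial of weighted degree at most $k$. The proof of the following lemma is modeled on Wedin's perturbation argument for singular subspaces [14].

*Lemma 2:* Let $T\ge m\ge0$ be integers, and let $g$ be a polynomial of weighted degree at most $m$. Then

$$
\mathbb E[g(X)^2;\,C>T]\le\frac{\alpha D}{(\sqrt{T+1}-\sqrt m)^2}\,\mathbb E\,g(X)^2.
$$

*Proof:* The polynomial $\Delta_jg$ has weighted degree at most $m-j$, and is zero if $j>m$. Applying (4) to it and using $\lambda_jw(x-\mathbf e_j)=x_jw(x)$ gives

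$$
\sum_jj\lambda_j\,\mathbb E(\Delta_jg)^2=\sum_{|x|\le m}|x|\,w(x)(\mathbb E\Delta^xg)^2\le m\,\mathbb Eg^2.\tag{7}
$$

By the Poisson identity,

$$
(T+1)\,\mathbb E[g^2;C>T]\le\mathbb E[Cg^2;C>T]=\sum_jj\lambda_j\,\mathbb E[(g+\Delta_jg)^2;\,C>T-j].
$$

Since $\sum_jj\lambda_j=\alpha D$, Minkowski's inequality bounds the square root of the right side by

$$
\sqrt{\alpha D\,\mathbb Eg^2}+\Big(\sum_{j\le m}j\lambda_j\,\mathbb E[(\Delta_jg)^2;\,C>T-j]\Big)^{1/2}.\tag{8}
$$

Put $\tau=\sqrt{\alpha D}/(\sqrt{T+1}-\sqrt m)$ and use induction on $m$. The sum in (8) is empty when $m=0$. For $1\le j\le m$, concavity gives $\sqrt{T+1-j}-\sqrt{m-j}\ge\sqrt{T+1}-\sqrt m$. The induction hypothesis therefore gives

$$
\mathbb E[(\Delta_jg)^2;C>T-j]\le\tau^2\,\mathbb E(\Delta_jg)^2.
$$

By (7), expression (8) is at most $(\sqrt{\alpha D}+\tau\sqrt m)\sqrt{\mathbb Eg^2}=\tau\sqrt{(T+1)\mathbb Eg^2}$, as required. ■

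For $0\le\delta<1-e^{-\alpha}$ define the matrix

$$
\boldsymbol\Sigma(\delta)_{kl}=\frac{1-\delta}{\alpha}\left(e^{2\alpha}\sum_{j=1}^{\min(k,l)}c_jb_{k-j}b_{l-j}-\frac{b_kb_l}{1-e^{-\alpha}-\delta}\right),\tag{9}
$$

and write $\Sigma_k=\boldsymbol\Sigma(0)_{kk}$.

*Theorem 3:* The following hold for all $\boldsymbol\theta$, $\alpha$ and $W$.

(a) $\boldsymbol{\mathcal I}^+_{\rm Sk}\le\boldsymbol\Sigma(0)$.

(b) Let $m\in[W]$ and $\delta_m=\alpha D/(\sqrt{W+1}-\sqrt m)^2$. If $\delta_m<1-e^{-\alpha}$, then $\boldsymbol{\mathcal I}^+_{\rm Sk}\ge\boldsymbol\Sigma(\delta_m)$ on the leading $m\times m$ block.

(c) For every $k\in[W]$, $(1-\epsilon_k)\Sigma_k\le V_k\le\Sigma_k$, with $\epsilon_k$ as in (1).

*Proof:* Let $Z(s)=\prod_j(1-s^j)^{X_j}$. The Poisson generating function gives

$$
\mathbb EZ(s)=b(s),\qquad \mathbb E[Z(s)Z(t)]=b(s)b(t)\,e^{\sum_j\lambda_j(st)^j}.
$$

Comparing coefficients, $\mathbb EZ_k=b_k$ and $\operatorname{Cov}(Z_k,Z_l)=e^\alpha\sum_{j\ge1}c_jb_{k-j}b_{l-j}$. Put $Y=\sum_{k=1}^Wv_kZ_k(X)$. Minimizing a quadratic in $a$ yields

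$$
\alpha\,\mathbf v^{\rm T}\boldsymbol\Sigma(\delta)\mathbf v=\min_a\big\{(1-\delta)e^\alpha\,\mathbb E(a+Y)^2-a^2\big\}.\tag{10}
$$

Since $Y=0$ when $C=0$, the expression in braces at $\delta=0$ is

$$
Q(a):=e^\alpha\,\mathbb E[(a+Y)^2;C>0].
$$

Taking $u_0=a$ and $u_i=0$ for $i>W$ in (5) proves (a).

Now let $\mathbf v$ be supported on $[m]$, let $u$ attain the minimum in (5), and put $a=u_0$. On $\{C\le W\}$ we have $g_u(X)=a+Y$, a polynomial of weighted degree at most $m$. Discarding the other patterns and applying Lemma 2 with $T=W$ gives

$$
\alpha\,\mathbf v^{\rm T}\boldsymbol{\mathcal I}^+_{\rm Sk}\mathbf v\ge(1-\delta_m)e^\alpha\mathbb E(a+Y)^2-a^2=(1-\delta_m)Q(a)-\delta_ma^2.\tag{11}
$$

With (10), this proves (b).

For (c), take $\mathbf v=\mathbf e_k$ and $m=k$, and assume $\epsilon_k<1$, since otherwise the lower bound is trivial. The patterns $\mathbf e_j$, $j\ne k$, show that $Q(a)\ge\alpha(1-\theta_k)a^2$. So the right side of (11) is at least

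$$
\Big(1-\delta_k-\frac{\delta_k}{\alpha(1-\theta_k)}\Big)Q(a)=(1-\epsilon_k)Q(a)\ge(1-\epsilon_k)\,\alpha\Sigma_k.\qquad■
$$

## III. Comparison

Define

$$
r_k=\frac{\theta_k(1-\theta_k)}{V_k},\qquad \bar r_k=\frac{\theta_k(1-\theta_k)}{\Sigma_k},\qquad\kappa=\frac{e^{2\alpha}-e^\alpha}{\alpha}.
$$

Then $(\boldsymbol{\mathcal I}^+_{\rm FS})_{kk}\le(\boldsymbol{\mathcal I}^+_{\rm Sk})_{kk}$ if and only if $p_f\ge r_k$. By (6), $r_k\le1$.

Let $\gamma_k=c_k/(1-e^{-\alpha})$, $k\ge1$, be the distribution of a nonempty counter. It is a mixture of the convolution powers $\boldsymbol\theta^{*n}$, $n\ge1$, with weight $\omega=\alpha/(e^\alpha-1)$ on $\boldsymbol\theta$ itself. Its mean is

$$
\sum_kk\gamma_k=\frac{\alpha D}{1-e^{-\alpha}}\le(1+\alpha)D.\tag{12}
$$

By the *truncations* of a positive distribution $\vartheta$ on $\{1,2,\dots\}$ we mean the vectors $\theta_k=\vartheta_k/\sum_{j\le W}\vartheta_j$, $k\in[W]$. They satisfy $D=o(W)$ by dominated convergence, even if $\vartheta$ has infinite mean.

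### A. Information Comparison

*Theorem 4:* For all $\boldsymbol\theta$, $\alpha$, $W$ and $k\in[W]$, we have $(1-\epsilon_k)r_k\le\bar r_k\le r_k$. Thus $(\boldsymbol{\mathcal I}^+_{\rm FS})_{kk}\le(\boldsymbol{\mathcal I}^+_{\rm Sk})_{kk}$ holds if $(1-\epsilon_k)p_f\ge\bar r_k$, and only if $p_f\ge\bar r_k$. Moreover,

$$
\bar r_k\le\frac{\theta_k(1-\theta_k)}{\kappa\,\gamma_k(1-\gamma_k)}<e^{-\alpha},\tag{13}
$$

and the first inequality in (13) is an equality for $k=1$.

*Proof:* The first claim restates Theorem 3(c). In (9), keep only the term $j=k$ of the sum and use $|b_k|\le e^\alpha c_k$. This gives

$$
\Sigma_k\ge\frac{e^{2\alpha}}{\alpha}c_k(1-\gamma_k)=\kappa\,\gamma_k(1-\gamma_k),\tag{14}
$$

and both steps are exact for $k=1$.

Write $\gamma_k=\omega\theta_k+(1-\omega)y$ with $y\in[0,1]$. Then

$$
\gamma_k(1-\gamma_k)=\omega\theta_k(1-\theta_k)+(1-\omega)y(1-y)+\omega(1-\omega)(y-\theta_k)^2.
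$$

The last two terms cannot both vanish, because $0<\theta_k<1$. Since $\kappa\omega=e^\alpha$, (13) follows. ■

For truncations of a fixed distribution at fixed load, $\epsilon_k\to0$ uniformly over $k\le\beta W$, for any $\beta<1$. Theorem 4 is asymptotically exact on that whole range, with no assumption on shape or moments.

A small example shows why an error term is needed. Let $W=2$ and $\boldsymbol\theta=(2/3,1/3)$. The estimator $C/\alpha-1$ is unbiased for $\theta_2$ and has variance $2/\alpha$. So $V_2\le2$ and $r_2\ge1/9$ at every load, which contradicts the $e^{-\alpha}$ rule for $\alpha>\log9$. The next theorem gives counterexamples at all loads.

*Theorem 5:* Fix $\alpha>0$ and $1\le k<L\le W$, and put $R=\lfloor(W-k)/L\rfloor$. Let $\theta_k=\eta$, let $\theta_j=\eta^2$ for $j\ne k,L$, and place the remaining mass on $L$. Then

$$
\liminf_{\eta\to0}r_k\ge\Big(\sum_{n=0}^R\frac{\alpha^n}{n!}\Big)^{-1}.
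$$

Consequently $\sup_{\boldsymbol\theta}r_1=1$ for all $W\ge2$ and $\alpha>0$. Also, Theorem 4 becomes false if $\epsilon_k$ is replaced by $\zeta\epsilon_k$ for any constant $\zeta<1$.

*Proof:* Let $q(y)=\sum_{n=0}^R(-1)^n\binom yn$, so that $q(0)=1$ and $q(1)=\dots=q(R)=0$. Put $u_{k+Ly}=q(y)$ for integers $y\ge0$, and $u_i=0$ otherwise. This sequence is admissible in (5) for $\mathbf v=\mathbf e_k$.

We have $g_u(n\mathbf e_L)=0$. Also $|g_u(\mathbf e_k+n\mathbf e_L)|$ is the modulus of the $n$th difference of $q$ at $0$, which is $1$ for $n\le R$ and $0$ otherwise. All remaining patterns contribute $O(\eta^2)$ in total, since their weights contain a factor $\eta^2$ and $g_u$ grows at most exponentially. Hence

$$
V_k\le\eta\sum_{n\le R}\frac{\alpha^n}{n!}+O(\eta^2),
$$

which proves the limit bound. The choice $k=1$, $L=W$ gives $R=0$, so $\sup r_1=1$.

For the last claim, choose $\beta$ with $\max(\zeta,0)<\beta<1$, and take $k=1$, $L=2$, $W=\lfloor2\beta\alpha\rfloor$. As $\eta\to0$ we have $\bar r_1\to e^{-\alpha}$, so $\limsup\bar r_1/r_1\le\Pr(\mathrm{Poisson}(\alpha)\le\beta\alpha)$. Now let $\alpha\to\infty$. This probability tends to $0$, whereas $1-\zeta\epsilon_1\to1-\zeta/\beta>0$. ■

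### B. Total Variance

The data evaluation in [11] uses $\ell_2$ error, whose mean square corresponds to the trace of the CRLB. Put $\sigma=1-\|\boldsymbol\theta\|_2^2$. FS has the smaller or equal trace exactly when $p_f\ge r_{\rm tot}:=\sigma/\sum_kV_k$.

*Theorem 6:* Let $\epsilon=(8\alpha+12)D/(\sigma W)$. For all $\boldsymbol\theta$, $\alpha$ and $W$,

$$
\kappa(1-\epsilon)\le\frac1{r_{\rm tot}}\le\kappa\,\frac{1+(e^\alpha-1)^2\|\boldsymbol\theta\|_2^2}{1-\|\boldsymbol\theta\|_2^2}.
$$

In particular, at fixed load the truncations of every $\vartheta$ satisfy $\limsup_{W\to\infty}r_{\rm tot}\le\alpha/(e^{2\alpha}-e^\alpha)$. No smaller bound holds for all $\vartheta$.

*Proof:* Convolution with a probability vector does not increase the $\ell_2$ norm, so $\|\boldsymbol\gamma\|_2\le\|\boldsymbol\theta\|_2$.

For the lower bound we may assume $\epsilon<1$. Since $\sigma\le2(1-\theta_k)$, we have $\epsilon_k\le4(\alpha+2)D/(\sigma W)$ for $k\le W/4$. By (12) and Markov's inequality,

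$$
\sum_{k\le W/4}\gamma_k(1-\gamma_k)\ge\sigma-\frac{4(1+\alpha)D}{W}.
$$

Summing Theorem 3(c) and (14) over $k\le W/4$ gives $\sum_kV_k\ge\kappa\sigma(1-\epsilon)$.

For the upper bound, (9) gives $\sum_kV_k\le\sum_k\Sigma_k\le\kappa\sum_{i\ge0}b_i^2$. Now use $b_0=1$ and $|b_i|\le(e^\alpha-1)\gamma_i$ for $i\ge1$.

The limit statement follows from $D=o(W)$. Its optimality follows from the upper bound by taking $\|\vartheta\|_2$ small. ■

At the load $\alpha=4$ used in [11], this threshold is $0.00137$, against $e^{-4}\approx0.0183$.

### C. Nonincreasing Distributions

The truncated exponential and Pareto distributions studied in [11] are nonincreasing. For this class the exponent doubles at large sizes.

*Theorem 7:* If $\theta_1\ge\dots\ge\theta_W$, then for every $k\in[W]$,

$$
\frac1{r_k}\ge e^{2\alpha}\Big(1-\epsilon_k-\frac{(1+2\alpha)D}{k}\Big).
$$

*Proof:* By (3) and monotonicity,

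$$
c_k\ge\frac{\lambda_k}{k}\sum_{i=1}^kic_{k-i}=\lambda_k\rho_k,\qquad\rho_k:=\mathbb E(1-C/k)_+.\tag{15}
$$

Here $\rho_k\ge1-\alpha D/k$, and $\gamma_k\le(1+\alpha)D/k$ by (12). We may assume that the claimed lower bound is positive. Theorem 3(c) and (14) then give $V_k\ge(1-\epsilon_k)e^{2\alpha}\theta_k\rho_k(1-\gamma_k)$, and the result follows. ■

The next theorem covers sizes near $W$ as well, and identifies the exact constant for heavy tails. It is proved in the Appendix.

*Theorem 8:* Fix $\alpha>0$ and a positive nonincreasing distribution $\vartheta$. Let $\boldsymbol\theta$ be its truncation at $W\to\infty$, and put

$$
\Gamma=\frac1{2\pi}\int_0^{2\pi}\exp\Big(2\alpha\sum_{j\ge1}\vartheta_j(1-\cos jt)\Big)\,dt.
$$

Then $e^{2\alpha}<\Gamma<e^{4\alpha}$, and the following hold.

(a) $\limsup_{W\to\infty}\max_{k\in[W]}r_k<e^{-\alpha}$.

(b) If $k\to\infty$ and $W-k\to\infty$, then $\limsup r_k\le1/\Gamma$.

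(c) If in addition $\vartheta$ is regularly varying, then $r_k\to1/\Gamma$.

Part (a) restores the conclusion of [11, Theorem 4] for these distributions at large $W$, with a strictly smaller threshold. Part (c) applies to every Pareto distribution, including those of infinite mean.

### D. Comparison with Constraints

The equal memory model of [11], with 104-bit keys and 32-bit counters, gives FS the rate $p_f^*=4/(17\alpha)$. We take $\alpha\ge4/17$ so that this is a probability. The condition $p_f^*\ge e^{-\alpha}$ fails throughout $0.33\le\alpha\le2.26$, so the earlier rule says nothing there.

*Corollary 9:* Let $\alpha\ge4/17$ and $p_f=p_f^*$.

(a) For every $\boldsymbol\theta$, $\operatorname{tr}\boldsymbol{\mathcal I}^+_{\rm Sk}\ge0.959\,(1-\epsilon)\operatorname{tr}\boldsymbol{\mathcal I}^+_{\rm FS}$, with $\epsilon$ as in Theorem 6.

(b) If $\boldsymbol\theta$ is nonincreasing, FS is strictly better at every size $k$ with $\epsilon_k+(1+2\alpha)D/k\le1/5$.

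*Proof:* The ratio of the traces is $p_f^*/r_{\rm tot}$. Since $\kappa\ge e^{3\alpha/2}\ge3e\alpha/2$, we have $p_f^*\kappa\ge6e/17>0.959$, and Theorem 6 gives (a). For (b), Theorem 7 gives $r_k\le\frac54e^{-2\alpha}\le5/(8e\alpha)<p_f^*$. ■

When $\epsilon$ is negligible, no choice of distribution or load therefore lets the sketch reduce the total variance by more than about 4% at equal memory.

## IV. Conclusions

In the Poisson counter model, the break-even rate equals the explicit value $\bar r_k<e^{-\alpha}$ up to the factor $1-\epsilon_k$, and the constant in that error term is optimal. For long truncations of a fixed distribution, FS matches the sketch at rates well below $e^{-\alpha}$ when the load is high. This holds in total variance for every distribution, and at sizes far from $1$ and $W$ for nonincreasing ones.

We have not determined $r_k$ in general when $\epsilon_k\ge1$, which includes sketches whose mean counter value exceeds $W$. As in [11], we have also ignored the dependence between counters that arises from a fixed total number of flows.

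## Appendix

### A. Proof of Theorem 8(a)

For fixed $k$ we have $\epsilon_k\to0$. The middle term of (13) converges to its value for $\vartheta$, which is below $e^{-\alpha}$ by the argument given for (13). So $\limsup_Wr_k<e^{-\alpha}$ for each fixed $k$. It remains to treat large $k$ uniformly in $W\ge k$.

Let $k\ge4$, and let $u$ be admissible in (5) for $\mathbf v=\mathbf e_k$. Consider three disjoint groups of patterns.

1. The patterns $\mathbf e_j$, $j\ne k$, contribute $\alpha(1-\theta_k)u_0^2$.
2. The patterns with $|x|=k$ have $g_u(x)=u_0\pm1$ and total weight $e^\alpha c_k$. By (15) they contribute at least $e^\alpha\lambda_k\rho_k(1-|u_0|)^2$.
3. The patterns $\mathbf e_k+\mathbf e_1$ and $\mathbf e_{k-1}+\mathbf e_2$ have $g_u$ equal to $u_0+u_{k+1}-1$ and $u_0+u_{k+1}$ respectively. Each has weight at least $\lambda_k\lambda_2$, so together they contribute at least $\lambda_k\lambda_2/2$.

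Minimizing over $u_0$, and using $\theta_k\le1/k$ and $\theta_2\ge\vartheta_2$, we obtain

$$
\frac1{r_k}\ge\frac{e^\alpha\rho_k}{1+e^\alpha/k}+\frac{\alpha\vartheta_2}{2}.
$$

The counter $C$ is stochastically smaller than the counter built from $\vartheta$, so $\rho_k\to1$ uniformly in $W$. Hence $1/r_k\ge e^\alpha+\alpha\vartheta_2/4$ for all $k$ beyond a bound independent of $W$. ■

### B. Proof of Theorem 8(b)

The exponent in the definition of $\Gamma$ is continuous and nonconstant, has mean $2\alpha$, and is at most $4\alpha$. With Jensen's inequality this gives $e^{2\alpha}<\Gamma<e^{4\alpha}$.

Fix $M$, and suppose $k>2M$ and $W-k\ge M$. Consider the patterns

$$
x=y+\mathbf e_{k-i},\qquad0<|y|\le M,\quad0\le i\le M.
$$

They are distinct because $k-i>M$. They satisfy $|x|\le W$ and $w(x)=\lambda_{k-i}w(y)\ge\lambda_kw(y)$. For every $u$ admissible for $\mathbf e_k$,

$$
g_u(x)=u_0+Z_k(y)-Z_i(y)=u_0-Z_i(y).
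$$

Setting $s=1$ in the definition of $Z_i$ shows that $\sum_{i=0}^MZ_i(y)=0$. Therefore $\sum_{i=0}^M(u_0-Z_i(y))^2\ge\sum_iZ_i(y)^2$. Adding the single-flow contribution (6), which supplies the term $y=0$ below, gives

$$
\frac1{r_k}\ge\sum_{|y|\le M}w(y)\sum_iZ_i(y)^2=\frac1{2\pi}\int_0^{2\pi}\sum_{|y|\le M}w(y)\prod_j(2-2\cos jt)^{y_j}\,dt.
$$

Let $W\to\infty$, so that $\lambda_j\to\alpha\vartheta_j$, and then let $M\to\infty$. The right side tends to $\Gamma$ by monotone convergence. ■

### C. Proof of Theorem 8(c)

We first show that $c_k/\lambda_k\to1$. For a fixed distribution this is classical [2]. We give the argument because $\boldsymbol\theta$ varies with $W$.

Regular variation gives $\vartheta_{k-i}/\vartheta_k\to1$ for fixed $i$. It also gives a constant $B$ with $\vartheta_j\le B\vartheta_k$ whenever $k/2\le j\le k$. Hence $\theta^{*2}_k\le2B\theta_k$ on $[W]$, and by induction $\theta_k^{*n}\le(2B)^{n-1}\theta_k$. With $B'=e^{2\alpha B}$, it follows that

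$$
|b_k|\le e^\alpha c_k\le B'\lambda_k\le B'\alpha\vartheta_k/\vartheta_1,\qquad k\in[W].\tag{16}
$$

For fixed $i$, the coefficients $c_i$ and $b_i$ converge as $W\to\infty$ to their counterparts $c_i^\vartheta$ and $b_i^\vartheta$ for $\vartheta$.

Let $k\to\infty$ with $k\le W$. By (3),

$$
\frac{c_k}{\lambda_k}=\sum_{i=0}^{k-1}\Big(1-\frac ik\Big)\frac{\vartheta_{k-i}}{\vartheta_k}\,c_i.
$$

By (16) and dominated convergence, the sum over $i\le k/2$ tends to $\sum_ic_i^\vartheta=1$. The remaining terms total at most $\alpha BB'\sum_{j<k/2}(j/k)\theta_j$, which tends to $0$. So $c_k/\lambda_k\to1$.

Next, Theorem 3(c) and (9) give

$$
\frac{V_k}{\theta_k}\le e^{2\alpha}\sum_{i=0}^{k-1}b_i^2\,\frac{c_{k-i}}{\lambda_k}.
$$

For $i\le k/2$ the ratio $c_{k-i}/\lambda_k$ is at most $BB'$, and it tends to $1$ for fixed $i$. By (16), dominated convergence and Parseval's identity, this part of the sum tends to $\sum_i(b_i^\vartheta)^2=e^{-2\alpha}\Gamma$. The terms with $i>k/2$ total at most $(BB')^2\lambda_k\to0$.

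Since $\theta_k\to0$, we conclude that $\limsup1/r_k\le\Gamma$. Together with (b), this proves $r_k\to1/\Gamma$. ■
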